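\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cop}{\mathcal{COP}}
\newcommand{\cp}{\mathcal{CP}}
\newcommand{\ca}{\mathcal A}
\newcommand{\cb}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathbb I}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}

\title{Restoring uniform LP duality in linear copositive systems:
quadratic order is sufficient and necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Uniform LP duality of a conic system means that the Lagrange dual is solvable
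and gap-free for every linear objective bounded below on the feasible set.
Kostyukova, Tchemisova and Dudina characterized the copositive systems that
have this property. We ask how large the matrices must become when a system
that lacks it is rewritten, in the same variables and with the same feasible
set, as a copositive system that has it.

For systems of order $p$ the answer is $\Theta(p^2)$. Order $4p^2+5p+2$ always
suffices, and order $\lfloor p/11\rfloor^2$ is sometimes necessary. In
semidefinite programming the corresponding order is linear. Given a relative
interior feasible point, the new system can be written down in polynomial time,
without finding any immobile index. If the feasible set has an interior point,
even the Slater condition can be restored at quadratic order.
\end{abstract}

\section{Introduction}

In linear Copositive Programming (CoP), a linear function is minimized under
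the constraint that an affine matrix function $\ca(x)$ of order $p$ is
copositive, that is, its quadratic form is non-negative on $\R^p_+$. Such
problems and their duals give exact convex models of many non-convex and
discrete problems \cite{Burer}. As in Semidefinite Programming (SDP), without
the Slater condition the Lagrange dual may be infeasible, may be unsolvable, or
may have the wrong optimal value.

A constraint system for which none of this happens, whichever bounded linear
objective is chosen, is said to yield {\it uniform LP duality} \cite{Duffin}.
Pataki \cite{Pataki} characterized these systems for SDP and, more generally,
for nice cones. The copositive cone is not nice. For it, Kostyukova, Tchemisova
and Dudina \cite{KTD} found a criterion in terms of {\it immobile indices}, the
points $t$ of the standard simplex with $t^\top\ca(x)t=0$ for all feasible $x$.
The criterion consists of a condition {\bf I)}, which is equivalent to
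Pataki's, and a further condition {\bf II)}.

Uniform LP duality depends on the description of the feasible set, and not only
on the set. This raises the following question. {\it If a system fails the
criterion of \cite{KTD}, what is the least order of a copositive system, in the
same variables and with the same feasible set, that satisfies it?}

In SDP, facial reduction \cite{BW,RTW} gives order at most $2p+1$, because
every face of a semidefinite cone is again a semidefinite cone. In CoP two
remedies are known. The regularizations of Kostyukova and Tchemisova
\cite{KT-faces,KT-reg} add linear inequalities $\ca(x)\tau\ge0$ for finitely
many immobile indices $\tau$. These indices have to be found, and exponentially
many inequalities may be needed (see Example 1 below). The extended duals of the
same authors \cite{KT-strong,KT-exact}, which are analogues of Ramana's dual
\cite{Ramana}, have the advantage of using only the initial data. However, they
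contain additional equality constraints, so they are not Lagrange duals of
copositive systems in the original variables. As far as we know, only an
exponential upper bound was available for the question above, and no
superlinear lower bound.

We show that the worst-case order is quadratic in $p$. It follows that the
closure of every linear image of the completely positive cone of order $p$ is a
linear image of a completely positive cone of order $O(p^2)$. Likewise, every
non-zero face of the copositive cone is isomorphic to a strictly feasible
section of a copositive cone of order $O(p^2)$. In both statements the exponent
$2$ is optimal.

For the upper bound, all the inequalities $\ca(x)\tau\ge0$ are packed into one
copositive block. Supports are encoded by binary variables and quadratic
penalties, in the spirit of \cite{Burer}. The penalty is made exact by carrying
an inverse matrix among the index variables and applying one Newton correction,
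which is related to Schulz's iteration \cite{Schulz} and to the exact augmented
Lagrangians of Di Pillo and Grippo \cite{DPG}. For the lower bound, we apply
derivations of the field $\R$ to dual solutions and estimate a rank.
Algebraically independent data were used for lower bounds on extended
formulations in \cite{FRT}, and ranks of derivatives are a standard tool in
algebraic complexity \cite{NW}. Counting parameters, as in \cite{FRT}, is not
enough here, since the given system already has order $p$.

Section \ref{s:2} states the problem and collects the preliminary facts. The
upper bounds are proved in section \ref{s:3} and the lower bound in section
\ref{s:4}. The examples of section \ref{s:5} show that appending linear
inequalities has exponential cost, and that testing uniform LP duality is
$\Pi_2^{\rm P}$-hard on inputs for which restoring it takes polynomial time.
Section \ref{s:6} relates the results to facial reduction, section \ref{s:7}
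concludes, and the Appendix holds two technical proofs.

\section{Problem statement and preliminary results}\label{s:2}

We write $e$ for the all-ones vector, $e_k$ for the standard basis vectors,
$\Id$ for the identity matrix and $T:=\{t\ge0:\ e^\top t=1\}$ for the standard
simplex, with dimensions given by the context. The support of $t\ge0$ is
$P_+(t)$, and $P:=\{1,\dots,p\}$. The space $\mathcal S^p$ of symmetric
matrices carries the inner product $A\bullet B:=\tr(AB)$. A symmetric matrix is
identified with its quadratic form $A[t]:=t^\top At$. We denote by $\|A\|$ the
largest absolute value of an entry, by $|\cdot|$ the Euclidean (Frobenius)
norm, and by $A\oplus B$ the block diagonal matrix. The copositive cone and its
dual, the completely positive cone, are
$$\cop^p:=\{A\in\mathcal S^p:\ A[t]\ge0\ \ \forall t\ge0\},\qquad
\cp^p:=\cone\{tt^\top:\ t\in\R^p_+\}.$$

A {\it system of order $p$} is an inclusion
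\begin{equation}\label{sys}
\ca(x):=A_0+\sum_{m=1}^n x_mA_m\in\cop^p .
\end{equation}
Its feasible set $X\subset\R^n$ is always assumed to be non-empty. A vector
$c\in\R^n$ defines the problem and its Lagrange dual
\begin{align*}
{\bf P}:&\quad \min\ c^\top x\quad\mbox{s.t. } x\in X,\\
{\bf D}:&\quad \max\ -A_0\bullet U\quad\mbox{s.t. } A_m\bullet U=c_m,\
m=1,\dots,n,\quad U\in\cp^p,
\end{align*}
with optimal values $Val({\bf P})$ and $Val({\bf D})$.

\begin{definition}
System (\ref{sys}) yields {\rm uniform LP duality} if, whenever $Val({\bf P})$
is finite, problem $({\bf D})$ has a feasible solution of value $Val({\bf P})$.
\end{definition}

The {\it Slater condition}, $\ca(x)\in{\rm int}\,\cop^p$ for some $x$, is
sufficient for this property.

\begin{definition}
Two systems are {\rm equivalent} if they have the same variables and the same
feasible set. Let $q(p)$ be the least number such that every system of order
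$p$, in any number of variables, is equivalent to a system of order at most
$q(p)$ that yields uniform LP duality.
\end{definition}

Put ${\bf a}(t):=(A_m[t])_{m=0}^n$ and
$$K(\ca):=\{(A_m\bullet U)_{m=0}^n:\ U\in\cp^p\}=\cone\{{\bf a}(t):\ t\in T\}.$$
Uniform LP duality says that $(-Val({\bf P}),c)\in K(\ca)$ whenever
$Val({\bf P})$ is finite. Clearly $K(\ca\oplus\cb)=K(\ca)+K(\cb)$.

A {\it zero} of a copositive matrix $G$ is a vector $t\ge0$, $t\ne0$, with
$G[t]=0$. A zero minimizes $G[\cdot]$ on the orthant, and therefore
\begin{equation}\label{kkt}
Gt\ge0,\qquad (Gt)_k=0\quad\forall k\in P_+(t).
\end{equation}
A zero $\tau\in T$ is {\it minimal} if the support of no zero is a proper
subset of $P_+(\tau)$. The first lemma is essentially known \cite{Hild}.

\begin{lemma}\label{L1}
Let $\tau$ be a minimal zero of $G$, let $I=P_+(\tau)$ and $H=G+ee^\top$. Then
the principal submatrix $H_{II}$ is positive definite and
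$\tau_I=H_{II}^{-1}e$. In particular, $G$ has finitely many minimal zeros.
\end{lemma}
\pf For $d$ supported in $I$, (\ref{kkt}) gives
$G[\tau+\varepsilon d]=\varepsilon^2G[d]$. Hence $G[d]\ge0$. If $d\ne0$ and
$H[d]=0$, then $G[d]=0$ and $e^\top d=0$, so for a suitable $\varepsilon$ the
vector $\tau+\varepsilon d\in T$ is a zero with a smaller support. Thus
$H_{II}$ is positive definite, and $H_{II}\tau_I=e$ by (\ref{kkt}). \epf

Let $\Omega(G)$ be the set of $t\in T$ whose support contains the support of no
zero of $G$. It is a possibly empty union of faces of $T$, hence compact, and
$G[t]>0$ on it. Let $\delta(G)>0$ be the least of the following numbers: $1$;
the values $G[t]$, $t\in\Omega(G)$; and the positive components of the vectors
$G\tau$, where $\tau$ is a minimal zero.

The next lemma is a variant of \cite[Theorem 1]{KT-faces}. The one after it is
a quantitative form of a part of the description of feasible directions in
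\cite{DH}.

\begin{lemma}\label{L2}
Let $G\in\cop^p$ and $A\in\mathcal S^p$. If $A\tau\ge0$ for all minimal zeros
$\tau$ of $G$, and $A[t]\ge0$ for all $t\in\Omega(G)$, then $A\in\cop^p$.
\end{lemma}
\pf Let $t\ge0$. As long as its support contains that of a minimal zero,
subtract the largest multiple of this zero that keeps the vector non-negative.
The support shrinks at each step. We obtain $t=t'+t''$, where $t'$ is $0$ or a
positive multiple of a point of $\Omega(G)$, and $t''$ is a conic combination
of minimal zeros. Then $A[t]=A[t']+(2t'+t'')^\top At''\ge0$. \epf

\begin{lemma}\label{L3}
Let $\Psi\in\cop^N$ and $\Phi\in\mathcal S^N$. Suppose that $(\Phi\xi)_i\ge0$
whenever $\xi$ is a zero of $\Psi$ and $(\Psi\xi)_i=0$. Then
$\Phi+\lambda\Psi\in\cop^N$ for all $\lambda\ge\|\Phi\|/\delta(\Psi)$.
\end{lemma}
\pf For $\xi\in T$, the numbers $\Phi[\xi]$ and $(\Phi\xi)_i$ are at least
$-\|\Phi\|$. So Lemma \ref{L2} applies with $G=\Psi$ and
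$A=\Phi+\lambda\Psi$. \epf

We will use the linear function $\gamma(A):=\tr A+e^\top Ae$. If $A$ is
copositive, both summands lie in $[0,\gamma(A)]$. The inequalities
$A[e_k+e_l]\ge0$ then show that every entry of $A$ is at least $-\gamma(A)$.
Since the sum of the entries is at most $\gamma(A)$, we get
\begin{equation}\label{gamma}
\|A\|\le p^2\gamma(A)\qquad\forall A\in\cop^p .
\end{equation}

Return to system (\ref{sys}). Fix $x^*\in{\rm relint}\,X$ and put
$G:=\ca(x^*)$. If $t$ is a zero of $G$, the affine function $\ca(x)[t]$ is
non-negative on $X$ and vanishes at $x^*$, so it vanishes on $X$. Thus the zeros
of $G$ in $T$ are exactly the immobile indices, and by (\ref{kkt})
\begin{equation}\label{C}
\ca(x)\in\mathcal C:=\{A\in\cop^p:\ At\ge0\mbox{ for all zeros $t$ of }G\}
\qquad\forall x\in X.
\end{equation}
Let $\tau(j)$, $j\in J$, be the minimal zeros of $G$. They are the vertices of
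the convex hull of the immobile indices \cite[Lemma 2]{KT-faces}. As in
\cite{KTD}, put
$${\bf b}(k,j):=(e_k^\top A_m\tau(j))_{m=0}^n,\qquad k\in P,\ j\in J.$$
The following fact is established in the proof of \cite[Proposition 3]{KTD}.
For completeness, a proof is given in the Appendix.

\begin{proposition}\label{P1}
If $Val({\bf P})$ is finite, then
$$(-Val({\bf P}),c)\in K(\ca)+\cone\{{\bf b}(k,j):\ k\in P,\ j\in J\}.$$
\end{proposition}

The criterion of \cite{KTD} amounts to the inclusions ${\bf b}(k,j)\in K(\ca)$
for the pairs $(k,j)$ such that $e_k^\top\ca(x)\tau(j)$ vanishes on all of $X$
(condition {\bf I)}) or on a non-empty proper part of $X$ (condition
{\bf II)}). If ${\rm int}\,X\ne\emptyset$, the vectors in condition {\bf I)}
are zero, so that condition holds automatically.

\section{Equivalent systems of quadratic order}\label{s:3}

In view of Proposition \ref{P1}, we look for a quadratic form that depends
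linearly on $A$, is copositive for $A\in\mathcal C$, and takes the values
$e_k^\top A\tau(j)$. The obvious candidate $y^\top At+\lambda\gamma(A)G[t]$, in
the variables $t,y\ge0$, does not work: near $\tau(j)$ its first term may
decrease linearly while the penalty grows only quadratically. We will replace
the product $ty^\top$ by an expression that has no such first order error.

Let $H:=G+ee^\top$ and $N:=4p^2+4p+2$, and let $\kappa\ge1$ be a constant.
Write the vectors of $\R^N$ as
$$\xi=(h,g,t,y,u,v,\hat Z,\hat S),\qquad h,g\in\R,\quad t,y,u,v\in\R^p,\quad
\hat Z,\hat S\in\R^{p\times2p}.$$
The following $p\times2p$ matrices are linear functions of $\xi$:
$$Z:=\hat Z-\kappa ue^\top,\qquad S:=\hat S-\kappa ve^\top,\qquad
R:=(\,ey^\top\ \ h\Id\,).$$
Split $Z=(\,V\ \ W\,)$ into two square matrices. For $A\in\mathcal S^p$, define
the quadratic forms
\begin{align}
\Psi[\xi]:={}&(e^\top\xi-2N\kappa h)^2+|u+v-he|^2+|HZ-R-S|^2\nonumber\\
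&+|We-t|^2+(e^\top t-h)^2+u^\top v+v^\top\hat Ze+u^\top\hat Se,\label{Psi}\\
\Phi_A[\xi]:={}&\tr\Bigl(A\bigl(hV+W^\top(ey^\top-HV)\bigr)\Bigr).\label{Phi}
\end{align}
Every term of (\ref{Psi}) is non-negative for $\xi\ge0$. Hence $\Psi$ is
copositive, and all terms vanish at its zeros. Put
$\alpha_{kj}:=1/(G\tau(j))_k$ if $(G\tau(j))_k>0$, and $\alpha_{kj}:=1$
otherwise.

\begin{proposition}\label{P2}
{\rm a)} Every zero of $\Psi$ has $h>0$. For a zero with $h=1$, there is a set
$I\subset P$ such that $u$ and $v$ are the indicator vectors of $I$ and
$P\setminus I$, and
\begin{equation}\label{rows}
\mbox{the rows of $Z$ outside $I$ and the rows of $R-HZ$ in $I$ vanish.}
\end{equation}
Moreover, $t$ is a zero of $G$, $W^\top e=t$ and $V=ty^\top$.

{\rm b)} If $\kappa$ is large enough, then for all $k\in P$ and $j\in J$ the
form $\Psi$ has a zero $\xi(k,j)$ with $h=1$, $t=\tau(j)$ and
$y=\alpha_{kj}e_k$.
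\end{proposition}
\pf a) The equality $e^\top\xi=2N\kappa h$ gives $h>0$. Let $h=1$. From $u+v=e$
and $u^\top v=0$ we get the set $I$. Since $v^\top\hat Ze=0$, the rows of
$\hat Z$ outside $I$ vanish, and so do those of $Z$. Since $u^\top\hat Se=0$,
the rows of $\hat S$ in $I$ vanish, and so do those of $S=HZ-R$. This proves
(\ref{rows}).

The set $I$ is non-empty because $e^\top We=e^\top t=1$. By (\ref{rows}), the
rows of $Z$ in $I$ satisfy $H_{II}Z_{I\cdot}=R_{I\cdot}$. The last $p$ columns
of this equation show that $H_{II}$ is invertible and that $W$ is $H_{II}^{-1}$
bordered by zeros. In particular, $W$ is symmetric. The first $p$ columns give
$V=Wey^\top=ty^\top$. Finally, $t=We\in T$ is supported in $I$, and
$G_{II}t_I=H_{II}t_I-e=0$. Hence $G[t]=0$.

b) Take $I=P_+(\tau(j))$, and choose $h,t,y,u,v$ as stated. By Lemma \ref{L1}
we may take for $W$ the matrix $H_{II}^{-1}$ bordered by zeros, and then
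$We=t$. Put $V=ty^\top$ and $S=HZ-R$, so that (\ref{rows}) holds. Let $\kappa$
be at least $1$, $\alpha_{kj}$, $\|Z\|$ and $\|S\|$ for each of the finitely
many pairs $(k,j)$. Put $\hat Z=Z+\kappa ue^\top$ and $\hat S=S+\kappa ve^\top$.
All coordinates chosen so far lie in $[0,2\kappa]$, so there is $g\ge0$ with
$e^\top\xi=2N\kappa$. Now every term of (\ref{Psi}) vanishes. \epf

From now on $\kappa$ is fixed as in Proposition \ref{P2} b).

\begin{proposition}\label{P3}
For every sufficiently large $\lambda$, the linear map
$$\Lambda:\mathcal S^p\to\mathcal S^N,\qquad
\Lambda(A):=\Phi_A+\lambda\gamma(A)\Psi,$$
has the following properties:

{\rm a)} $\Lambda(A)[\xi]=y^\top At$ for all $A\in\mathcal S^p$ and all zeros
$\xi$ of $\Psi$ with $h=1$;

{\rm b)} $\Lambda(A)\in\cop^N$ for all $A\in\mathcal C$.
\end{proposition}
\pf Let $\xi$ be a zero of $\Psi$ with $h=1$, and let $I$ be the corresponding
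set. If the rows of $M$ outside $I$ vanish and the rows of $M'$ in $I$ vanish,
then $M^\top M'=0$ and $M'^\top M=0$. By (\ref{rows}), this gives
$W^\top(ey^\top-HV)=0$. Hence $\Phi_A[\xi]=\tr(AV)=y^\top At$, which proves a).

For b), we verify the hypothesis of Lemma \ref{L3} at $\xi$. Let
$(\Psi\xi)_i=0$, that is, $\partial\Psi[\xi]/\partial\xi_i=0$. The squares in
(\ref{Psi}) have zero gradient at $\xi$. For $l\notin I$, the derivative of the
remaining terms with respect to $u_l$, or to an entry of row $l$ of $\hat Z$,
is at least $v_l=1$. So $\xi_i$ is none of these coordinates.

Denote the derivative with respect to $\xi_i$ by a dot. We have just shown that
the rows of $\dot Z=(\,\dot V\ \ \dot W\,)$ outside $I$ vanish. Also
$\dot h\ge0$ and $\dot y\ge0$. Differentiating (\ref{Phi}), we get
$$2(\Phi_A\xi)_i=\tr\Bigl(A\bigl(\dot hV+W^\top e\,\dot y^\top
+\dot W^\top(ey^\top-HV)+(\Id-HW)^\top\dot V\bigr)\Bigr).$$
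By (\ref{rows}), the rows in $I$ of $ey^\top-HV$ and of $\Id-HW$ vanish. So the
last two products are zero, and
$$2(\Phi_A\xi)_i=(\dot hy+\dot y)^\top At.$$
For $A\in\mathcal C$ this is non-negative, because $t$ is a zero of $G$.

Since $\Phi_A$ is linear in $A$, there is a constant $C$ with
$\|\Phi_A\|\le C\|A\|$. By (\ref{gamma}) and Lemma \ref{L3}, property b) holds
for all $\lambda\ge Cp^2/\delta(\Psi)$. \epf

\begin{theorem}\label{T1}
The system
$$\ca(x)\oplus\Lambda(\ca(x))\in\cop^{\,4p^2+5p+2}$$
is equivalent to (\ref{sys}) and yields uniform LP duality.
\end{theorem}
\pf Equivalence follows from (\ref{C}) and Proposition \ref{P3} b). By
Propositions \ref{P2} b) and \ref{P3} a),
$$\bigl(\Lambda(A_m)[\xi(k,j)]\bigr)_{m=0}^n=\alpha_{kj}{\bf b}(k,j),
\qquad\alpha_{kj}>0.$$
Hence $K(\Lambda\circ\ca)$ contains all vectors ${\bf b}(k,j)$. By Proposition
\ref{P1}, the cone $K(\ca)+K(\Lambda\circ\ca)$ of the new system contains
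$(-Val({\bf P}),c)$ whenever $Val({\bf P})$ is finite. \epf

\begin{theorem}\label{T2}
If ${\rm int}\,X\ne\emptyset$, then (\ref{sys}) is equivalent to a system of
order $5p^2+6p+2$ that satisfies the Slater condition.
\end{theorem}
\pf If $G=0$, then $\ca\equiv0$ because $\cop^p$ is pointed, and the constant
matrix function $\Id$ will do. Let $G\ne0$, so that $\gamma(G)>0$. Choose
$\varepsilon$ with $0<\varepsilon\le\delta(G)/(p\max\{1,\|G\|\})$. Define a form
on $\R^N$ and, for $k\in P$, forms on $\R^{p+2}$ by
\begin{align*}
\Lambda_0(A)[\xi]&:=\Lambda(A)[\xi]
+\gamma(A)\bigl(\Psi[\xi]+(\tr(GV)-h)^2\bigr),\\
\Lambda_k(A)[t,s_1,s_2]&:=A[t]+\gamma(A)\bigl((t_k-\varepsilon e^\top t-s_1)^2
+((Gt)_k-\varepsilon e^\top t-s_2)^2\bigr).
\end{align*}
Put $\cb(x):=\bigoplus_{k=0}^p\Lambda_k(\ca(x))$. Its order is
$N+p(p+2)=5p^2+6p+2$. For $x\in X$ and $A=\ca(x)$, all terms above are
non-negative on the orthant, so $\cb(x)$ is copositive.

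Conversely, let $\cb(x)$ be copositive and put $A=\ca(x)$. We check the
hypotheses of Lemma \ref{L2}. If $(G\tau(j))_k>0$, then $\tr(GV)=1$ at
$\xi(k,j)$, and so
$$\alpha_{kj}(A\tau(j))_k=\Lambda_0(A)[\xi(k,j)]\ge0.$$
If $(G\tau(j))_k=0$, the affine function $(\ca(\cdot)\tau(j))_k$ is
non-negative on $X$ and vanishes at the interior point $x^*$, so it is
identically zero. Thus $A\tau(j)\ge0$ for all $j\in J$.

Next let $t\in\Omega(G)$. Since $G[t]\ge\delta(G)$, some $k$ satisfies
$t_k(Gt)_k\ge\delta(G)/p$. As $t_k\le1$ and $(Gt)_k\le\|G\|$, both factors are
at least $\varepsilon$. Hence
$A[t]=\Lambda_k(A)[t,t_k-\varepsilon,(Gt)_k-\varepsilon]\ge0$. Lemma \ref{L2}
now gives $x\in X$.

It remains to show that no block of $\cb(x^*)$ has a zero. A zero $\xi$ of
$\Lambda_0(G)$ would satisfy $\Psi[\xi]=0$, $\Lambda(G)[\xi]=0$ and
$\tr(GV)=h$. After scaling to $h=1$, we would get
$0=\Lambda(G)[\xi]=y^\top Gt=\tr(GV)=1$. At a zero of $\Lambda_k(G)$, $k\in P$,
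we have $t\ne0$, since $t=0$ forces $s_1=s_2=0$. Then $t$ would be a zero of
$G$ with $t_k>0$ and $(Gt)_k>0$, contrary to (\ref{kkt}). \epf

\begin{remark}\label{R1}
The minimal zeros enter both constructions only through bounds on $\kappa$,
$\lambda$ and $\varepsilon$. Given rational data and a rational point
$x^*\in{\rm relint}\,X$, the systems of Theorems \ref{T1} and \ref{T2} can be
computed in polynomial time (see Proposition \ref{P6} in the Appendix). We make
no claim about the cost of finding $x^*$.
\end{remark}

\section{Quadratic order is necessary}\label{s:4}

Let $r\ge1$, and let $\theta=(\theta_{ab})$ be an $r\times r$ matrix with
distinct positive entries. We construct a system of order $11r$ which forces
each of $r^2$ quadratic polynomials to be non-negative at each of the $r^2$
points $\theta_{ab}$. In this section $a,b,k,i$ range over $\{1,\dots,r\}$ and
$\nu$ ranges over $\{0,1,2\}$.

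Let $\Theta_\nu:=(\theta_{ab}^{\,\nu})$ be the entrywise power of $\theta$. A
vector $\zeta\in\R^{11r}$ consists of eleven blocks
$s,\,u,\,w(\nu),\,z(\nu),\,y(\nu)\in\R^r$. Put $\bar w:=\sum_\nu w(\nu)$, and
define $\bar z$ and $\bar y$ in the same way. Put
$\chi(u):=\sum_{a\ne a'}u_au_{a'}$. For $u\ge0$, this vanishes exactly when $u$
has at most one non-zero entry. Consider the copositive form
\begin{align*}
Q[\zeta]:={}&|s|^2+\chi(u)+\chi(\bar w)+\chi(\bar y)+2\bar w^\top\bar z\\
&+\sum_\nu\Bigl(|\Theta_\nu^\top u-w(\nu)-z(\nu)|^2
+\bigl(e^\top w(\nu)-e^\top y(\nu)\bigr)^2\Bigr).
\end{align*}
The $n=3r^2+1$ variables are $x=(\eta,f)$, where $\eta\in\R$ and $f$ is the
family of coefficients of the polynomials
$f_{ki}(\vartheta)=\sum_\nu f_{ki\nu}\vartheta^\nu$. Define
\begin{equation}\label{Atheta}
\ca_\theta(x)[\zeta]:=\eta\,Q[\zeta]+2\sum_{k,i,\nu}f_{ki\nu}\,s_k\,y_i(\nu),
\qquad X_\theta:=\{x:\ \ca_\theta(x)\in\cop^{11r}\}.
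\end{equation}
For a pair $\rho=(a,b)$, let $c(k,i,\rho)$ be the cost vector with
$c(k,i,\rho)^\top x=f_{ki}(\theta_\rho)$.

\begin{proposition}\label{P4}
The set $X_\theta$ is a cone with non-empty interior. For every
$c=c(k,i,\rho)$, the minimum of $c^\top x$ on $X_\theta$ is $0$, and the
minimizers span the hyperplane $c^\perp$.
\end{proposition}
\pf We first show that $(\eta,f)\in X_\theta$ for some $\eta$ if and only if
\begin{equation}\label{proj}
f_{ki}(\theta_{ab})\ge0\qquad\forall\,k,i,a,b.
\end{equation}
At a zero $\zeta$ of $Q$ we have $s=0$ and $u=\beta e_a$ for some $a$ and
$\beta\ge0$. If $\bar w=0$, then all $y(\nu)$ vanish. Otherwise $\bar w$ has a
single positive entry $\bar w_b$. Then $\bar z_b=0$, and so
$w(\nu)=\beta\theta_{ab}^{\,\nu}e_b$. Since $\chi(\bar y)=0$, in both cases
there are $a,b,i$ and $h\ge0$ with
$$y(\nu)=h\,\theta_{ab}^{\,\nu}\,e_i,\qquad\nu=0,1,2.$$
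Every triple $(a,b,i)$ occurs with $h=1$: take $u=e_a$,
$w(\nu)=\theta_{ab}^{\,\nu}e_b$ and $z(\nu)=\Theta_\nu^\top e_a-w(\nu)$.

At such a zero, the derivative of the second summand in (\ref{Atheta}) with
respect to $s_k$ is $2hf_{ki}(\theta_{ab})$, and its other derivatives vanish.
If (\ref{proj}) holds, Lemma \ref{L3} therefore gives $(\eta,f)\in X_\theta$
for large $\eta$. Conversely, if $x\in X_\theta$, then $\zeta$ is a zero of
$\ca_\theta(x)$. The derivative of $Q$ with respect to $s_k$ vanishes at
$\zeta$, so (\ref{kkt}) gives (\ref{proj}).

Now fix $c=c(k,i,\rho)$. By (\ref{proj}) the minimum is $0$. Let $\bar f$ be
the family with $\bar f_{ki}(\vartheta)=(\vartheta-\theta_\rho)^2$ and all other
polynomials equal to $1$. Take any $f$ with $f_{ki}(\theta_\rho)=0$. Since the
entries of $\theta$ are distinct, both $\bar f$ and $\bar f+\varepsilon f$
satisfy (\ref{proj}) for small $\varepsilon>0$, so both extend to minimizers.
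The point $(\eta,f)=(1,0)$ is also a minimizer. Hence the minimizers span
$c^\perp$. Finally, the family in which all polynomials equal $1$ extends to a
point of $X_\theta\setminus c^\perp$, so $X_\theta$ spans $\R^n$. \epf

A {\it derivation} of $\R$ is an additive map $\partial:\R\to\R$ with
$\partial(\alpha\beta)=\alpha\,\partial\beta+\beta\,\partial\alpha$. It
satisfies $\partial0=\partial1=0$. We apply it to vectors and matrices entry by
entry. The next proposition is an algebraic form of the envelope theorem: at a
complementary pair, the derivative of the dual solution drops out.

\begin{proposition}\label{P5}
Let $B_1,\dots,B_n\in\mathcal S^q$, $U\in\cp^q$ and $c_m=B_m\bullet U$. Suppose
that $B:=\sum_{m=1}^nx_mB_m$ is copositive and $c^\top x=0$. Then for every
derivation $\partial$,
$$\sum_{m=1}^nx_m\bigl(\partial c_m-(\partial B_m)\bullet U\bigr)=0 .$$
\end{proposition}
\pf Write $U=\sum_l\xi(l)\xi(l)^\top$ with finitely many $\xi(l)\ge0$. By the
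product rule, the left-hand side equals
$B\bullet\partial U=2\sum_l(\partial\xi(l))^\top B\xi(l)$. Since
$B\bullet U=c^\top x=0$, we have $B[\xi(l)]=0$ for all $l$. By (\ref{kkt}),
$B\xi(l)$ vanishes on the support of $\xi(l)$. The vector $\partial\xi(l)$
vanishes outside this support. So every summand is zero. \epf

The lower bound needs only dual feasibility, which is weaker than uniform LP
duality and than the absence of duality gaps.

\begin{theorem}\label{T3}
For every $r\ge1$ there is a system of order $11r$, with integer data and with
${\rm int}\,X\ne\emptyset$, that has the following property. If an equivalent
system of order $q$ has a feasible Lagrange dual for every $c$ with finite
$Val({\bf P})$, then $q\ge r^2$.
\end{theorem}
\pf We first prove the property for system (\ref{Atheta}) when the entries of
$\theta$ are positive and algebraically independent over $\mathbb Q$. For each
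pair $\sigma=(a,b)$ there is then a derivation $\partial_\sigma$ of $\R$ with
$\partial_\sigma\theta_\sigma=1$ and $\partial_\sigma\theta_\rho=0$ for
$\rho\ne\sigma$. Indeed, complete the entries of $\theta$ to a transcendence
basis of $\R$ over $\mathbb Q$, and take the partial derivative with respect to
$\theta_\sigma$. In characteristic zero, derivations extend to algebraic
extensions \cite[Ch.~VIII, \S5]{Lang}.

Let $\cb(x)=B_0+\sum_mx_mB_m\in\cop^q$ be an equivalent system as in the
statement, and denote by $B_{ki\nu}$ the coefficient of the variable
$f_{ki\nu}$. Since $X_\theta$ is a cone, the matrix
$\sum_mx_mB_m=\lim_{\mu\to\infty}\cb(\mu x)/\mu$ is copositive for all
$x\in X_\theta$. For every $c=c(k,i,\rho)$, choose a dual feasible matrix
$U(k,i,\rho)\in\cp^q$.

By Propositions \ref{P4} and \ref{P5}, the vector with components
$(\partial_\sigma B_m)\bullet U(k,i,\rho)-\partial_\sigma c_m$ is orthogonal to
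$c^\perp$. Hence there are numbers $\mu(k,i,\rho,\sigma)$ such that
\begin{equation}\label{der}
(\partial_\sigma B_m)\bullet U(k,i,\rho)=\partial_\sigma c_m(k,i,\rho)
+\mu(k,i,\rho,\sigma)\,c_m(k,i,\rho),\qquad m=1,\dots,n.
\end{equation}
For $\nu=0,1$, let $Y_\nu$ be the $r^4\times r^4$ matrix whose entry in row
$(k,i,\rho)$ and column $(k',i',\sigma)$ is
$$(\partial_\sigma B_{k'i'\nu})\bullet U(k,i,\rho).$$
One factor depends only on the column and the other only on the row. Therefore
$${\rm rank}\,Y_\nu\le\dim\mathcal S^q=q(q+1)/2 .$$

The component of $c(k,i,\rho)$ at the variable $f_{k'i'\nu}$ is
$\theta_\rho^{\,\nu}$ if $(k',i')=(k,i)$, and $0$ otherwise. By (\ref{der}),
the entries of $Y_0$ and $Y_1$ vanish if $(k',i')\ne(k,i)$. If $(k',i')=(k,i)$,
they equal
$$\mu(k,i,\rho,\sigma)\qquad\mbox{and}\qquad
\partial_\sigma\theta_\rho+\theta_\rho\,\mu(k,i,\rho,\sigma),$$
respectively. Thus $Y_1-\Delta Y_0=\Id$, where $\Delta$ is the diagonal matrix
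with entry $\theta_\rho$ in row $(k,i,\rho)$. Comparing ranks gives
$r^4\le q(q+1)$, and hence $q\ge r^2$.

It remains to pass to integer data. Let $\Xi$ be the set of all
$\theta\in\R^{r\times r}$ for which (\ref{Atheta}) has an equivalent system of
some order $q<r^2$ whose dual is feasible whenever $Val({\bf P})$ is finite. By
Carath\'eodory's theorem, the elements of $\cp^q$ are sums of $q(q+1)/2$
matrices $\xi\xi^\top$ with $\xi\ge0$. So $\Xi$ is defined by a first order
formula over the reals with rational coefficients. By the Tarski--Seidenberg
theorem, membership in $\Xi$ is determined by the signs of finitely many
non-zero polynomials.

Choose $\theta$ with distinct positive integer entries at which none of these
polynomials vanishes. Membership in $\Xi$ is constant near $\theta$. Every
neighborhood of $\theta$ contains matrices with positive algebraically
independent entries, and these are not in $\Xi$. Hence $\theta\notin\Xi$, and
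(\ref{Atheta}) is the required system. \epf

Adding zero rows and columns does not change a feasible set. So Theorems
\ref{T1} and \ref{T3} answer the question posed in the introduction.

\begin{corollary}\label{C1}
For every $p$,
$$\lfloor p/11\rfloor^2\ \le\ q(p)\ \le\ 4p^2+5p+2 .$$
\end{corollary}

The systems of Theorem \ref{T3} have ${\rm int}\,X\ne\emptyset$, so they satisfy
condition {\bf I)}. The quadratic growth is thus caused by condition {\bf II)}
alone.

\section{Examples}\label{s:5}

In both examples $A_0=0$, and we omit the zero component $m=0$ of the vectors
${\bf a}(t)$ and ${\bf b}(k,j)$.

\medskip\noindent{\bf Example 1.} {\it Restoring uniform LP duality by
appending linear inequalities may take $2^{p/2-1}$ of them.}

Let $p=2r+2$, $x=(\eta,f_0,\dots,f_r)$ and $f(d):=f_0+\sum_{i=1}^rf_id_i$. For
$s,h\in\R$ and $u,v\in\R^r$, put
$$Q_0[h,u,v]:=|u+v-he|^2+2u^\top v,$$
$$\ca(x)[s,h,u,v]:=\eta\,(s^2+Q_0[h,u,v])+2s\Bigl(f_0h+\sum_{i=1}^rf_iu_i\Bigr).$$
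The zeros of $s^2+Q_0$ are the positive multiples of $(0,1,d,e-d)$,
$d\in\{0,1\}^r$. As in Proposition \ref{P4}, $f$ extends to a feasible solution
if and only if $f\ge0$ on $\{0,1\}^r$. The cost vector $c(d):=(0,1,d)$ has
optimal value $0$, and its minimizers span $c(d)^\perp$; here the Hamming
distance from $d$ plays the role of $\bar f$.

Suppose that uniform LP duality holds after valid inequalities
$g_l^\top x\ge\beta_l$ are appended as diagonal entries. Then
$$c(d)=(A_m\bullet U)_m+\sum_l\mu_lg_l\qquad\mbox{with }U\in\cp^p,\ \mu_l\ge0.$$
Every summand is non-negative on the cone $X$. So it vanishes at all minimizers
and is a non-negative multiple of $c(d)$. In particular, the $\eta$-component
of the first summand is $0$. This forces $s=0$ in all rank-one terms of $U$, so
the first summand is zero. Hence for each of the $2^r$ vectors $d$, some $g_l$
is a positive multiple of $c(d)$.

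\medskip\noindent{\bf Example 2.} {\it Deciding uniform LP duality is
$\Pi_2^{\rm P}$-hard, even if a rational point $x^*\in{\rm int}\,X$ is given.}

Let $\varphi(d,d')$ be a 3-CNF formula. Deciding whether $\varphi(d,\cdot)$ is
satisfiable for every $d\in\{0,1\}^r$ is $\Pi_2^{\rm P}$-complete \cite{Stock}.
For each clause, require that its three literals and two new binary variables
sum to $3$. This gives a linear system $F\hat d=g$ such that $\varphi(d,\cdot)$
is satisfiable exactly when $d$ consists of the first $r$ components of a
binary solution $\hat d$. For $u,v$ of the same length as $\hat d$, put
$$Q_1[h,u,v]:=|u+v-he|^2+2u^\top v+|Fu-hg|^2,$$
$$\ca'(x)[h,u,v]:=\eta\,Q_1[h,u,v]+f_0h^2+\sum_{i=1}^rf_i(2hu_i-u_i^2).$$
Consider the system $\ca\oplus\ca'$, with $\ca$ from Example 1.

The zeros of $Q_1$ are the positive multiples of $(1,\hat d,e-\hat d)$ for the
binary solutions $\hat d$. At such a point, the part of $\ca'(x)$ without
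$\eta$ has value $f(d)$, derivative $2f(d)$ in $h$, and derivative
$2f_i(1-d_i)$ in $u_i$ for $i\le r$. Its other derivatives vanish. If $d_i=0$,
the derivative of $Q_1$ in $u_i$ is positive. So Lemma \ref{L3} applies to both
blocks for all $f$ near $(1,0,\dots,0)$, and $(\eta,1,0,\dots,0)$ is an interior
feasible point for large $\eta$. Since $(0,1,0,\dots,0)$ is feasible,
$x^*=(1,1,0,\dots,0)$ is an interior point too.

Suppose that the system yields uniform LP duality. Then
$c(d)\in K(\ca)+K(\ca')$ for all $d$. As the $\eta$-component of $c(d)$ is $0$,
only zeros of $s^2+Q_0$ and of $Q_1$ can contribute, and the former contribute
nothing. So $c(d)$ is a conic combination of vectors $c(\tilde d)$ for which
$\varphi(\tilde d,\cdot)$ is satisfiable. Since $d$ is a vertex of the cube, it
is one of these $\tilde d$.

Conversely, if all $\varphi(d,\cdot)$ are satisfiable, then all $c(d)$ belong
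to $K(\ca')$. The block $\ca'(x^*)$ has no zeros, and the zeros of $\ca(x^*)$
are those of $s^2+Q_0$. Hence each ${\bf b}(k,j)$ is a non-negative multiple of
some $c(d)$ or of $(1,0,\dots,0)$. The latter vector is ${\bf a}(t)$ for the
unit vector $t$ of the coordinate $s$. By Proposition \ref{P1}, the system
yields uniform LP duality.

Thus, for inputs of this kind, testing the criterion of \cite{KTD} is
$\Pi_2^{\rm P}$-hard, while producing an equivalent system that satisfies it
takes polynomial time (Remark \ref{R1}).

\section{Relationship with facial reduction}\label{s:6}

Consider a consistent SDP system $\ca(x)\in\mathcal S^p_+$. Let $\mathcal F$ be
the smallest face of $\mathcal S^p_+$ containing all feasible matrices, and let
$\pi$ be the orthogonal projection onto $\mathcal F^\perp$. The system
$$\ca(x)\oplus\pi(\ca(x))\oplus\bigl(-\tr\pi(\ca(x))\bigr)
\in\mathcal S_+^{2p+1}$$
has the same feasible set. Its Lagrange dual is the original dual with the cone
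enlarged to $\mathcal S^p_++\mathcal F^\perp=\mathcal F^*$, and this dual is
solvable and gap-free for every bounded objective \cite{BW,RTW}. So the SDP
analogue of $q(p)$ is at most $2p+1$. The next corollary describes what
replaces facial reduction inside the class of copositive systems.

\begin{corollary}\label{C2}
{\rm a)} The closure of every linear image of $\cp^p$ is a linear image of
$\cp^{\,4p^2+5p+2}$.

{\rm b)} Every non-zero face of $\cop^p$ is linearly isomorphic to the
intersection of $\cop^{\,5p^2+6p+2}$ with a subspace that meets the interior of
this cone.

In neither statement can the new order be smaller than $\lfloor p/11\rfloor^2$.
\end{corollary}
\pf a) For $A_0=0$, the closure of $\{(A_m\bullet U)_{m=1}^n:U\in\cp^p\}$ is the
dual cone $X^*$, which is the set of all $c$ with finite $Val({\bf P})$. The
dual of the system in Theorem \ref{T1} is feasible exactly for these $c$. For
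the lower bound, suppose that
$X_\theta^*=\{(B_m\bullet U)_{m=1}^n:U\in\cp^q\}$, with $\theta$ from Theorem
\ref{T3} and $r=\lfloor p/11\rfloor$. Then $\sum_mx_mB_m\in\cop^q$ has the
feasible set $X_\theta^{**}=X_\theta$, and Theorem \ref{T3} gives $q\ge r^2$.

b) Let $\mathcal F$ be a non-zero face, and let $\ca$ be a linear bijection of
$\R^n$ onto ${\rm span}\,\mathcal F$. Then $X=\ca^{-1}(\mathcal F)$ has an
interior point and contains no line. The map $\cb$ in the proof of Theorem
\ref{T2} is linear. Its kernel lies in $X$, so it is injective, and
$\cb\circ\ca^{-1}$ is the required isomorphism.

For the lower bound, let $\mathcal F$ be the smallest face containing
$\ca_\theta(X_\theta)$. The set $\ca_\theta(X_\theta)$ meets
${\rm relint}\,\mathcal F$, and $\ca_\theta(\R^n)\subset{\rm span}\,\mathcal F$
because $X_\theta$ spans $\R^n$. Composing $\ca_\theta$ with an isomorphism of
the stated kind gives an equivalent system that satisfies the Slater condition.
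Theorem \ref{T3} applies to it. \epf

\section{Conclusions}\label{s:7}

Every consistent copositive system of order $p$ can be rewritten in the same
variables so that it yields uniform LP duality, and the order needed in the
worst case is $\Theta(p^2)$. For feasible sets with an interior point, the same
is true of the Slater condition. The lower bound already holds for systems that
violate only condition {\bf II)} of \cite{KTD}. We have not determined the best
constant in Corollary \ref{C1}, or the dependence of the order on the number of
variables. The lower bound also does not cover descriptions with auxiliary
variables.

\appendix
\section{Appendix}

\noindent{\bf Proof of Proposition \ref{P1}.} For $z=(z_0,\dots,z_n)$, put
$$C_1:=\{z:\ z_0\ge0,\ z^\top{\bf b}(k,j)\ge0\ \ \forall k,j\},\qquad
C_2:=\{z:\ z^\top{\bf a}(t)\ge0\ \ \forall t\in\Omega(G)\}.$$
By (\ref{C}) and Lemma \ref{L2}, $(1,x)\in C_1\cap C_2$ if and only if $x\in X$.
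The vector $z^*=(1,x^*)$ has a positive inner product with every point of the
compact set ${\bf a}(\Omega(G))$. Hence $z^*\in C_1\cap{\rm int}\,C_2$, and the
cone generated by ${\bf a}(\Omega(G))$ is closed, so it equals $C_2^*$.

The vector $\bar c:=(-Val({\bf P}),c)$ is non-negative on the points of
$C_1\cap C_2$ with $z_0>0$, and these points are dense in $C_1\cap C_2$. Since
the polyhedral cone $C_1$ meets ${\rm int}\,C_2$, we have
$(C_1\cap C_2)^*=C_1^*+C_2^*$ \cite[Corollary 23.8.1]{Rock}. Thus
$\bar c=d+(\mu,0,\dots,0)$ with $\mu\ge0$ and
$d\in K(\ca)+\cone\{{\bf b}(k,j)\}$. For $x\in X$ this gives
$c^\top x-Val({\bf P})\ge\mu$. Therefore $\mu=0$. \epf

\begin{proposition}\label{P6}
Given rational $A_0,\dots,A_n$ and a rational $x^*\in{\rm relint}\,X$,
admissible values of $\kappa$, $\lambda$ and $\varepsilon$, and hence the
systems of Theorems \ref{T1} and \ref{T2}, can be computed in polynomial time.
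\end{proposition}
\pf Let $M$ be a rational copositive matrix of bit size $L$. We claim that
$\delta(M)\ge2^{-{\rm poly}(L)}$ for a fixed polynomial. By Lemma \ref{L1} and
Cramer's rule, the minimal zeros $\tau$ of $M$ and the vectors $M\tau$ are
rational of polynomial size.

Let $t$ minimize $M[\cdot]$ on $\Omega(M)$, and let $I=P_+(t)$. The whole face
of $T$ with support $I$ lies in $\Omega(M)$, so $M_{II}t_I=M[t]\,e$. The linear
system $M_{II}s=\mu e$, $e^\top s=1$ is therefore solvable, and it has a
rational solution $(s,\mu)$ of polynomial size. Since
$\mu=t_I^\top M_{II}s=M[t]$, the claim follows.

By Cramer's rule again, the numbers $\alpha_{kj}$, $\|Z\|$ and $\|S\|$ in
Proposition \ref{P2} b) are at most $2^{\rm poly}$ in the input size. We take
for $\kappa$ such a power of two. The matrix $\Psi$ and the linear map
$A\mapsto\Phi_A$ then have polynomial size. By the claim, applied to $\Psi$ and
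to $G$, we may take for $\lambda$ and $1/\varepsilon$ powers of two with
polynomial exponents. \epf

\end{document}
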